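\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Span}{Span}

\title{A Short Analysis of Conjugate Direction Methods\\ for Inconsistent Systems}
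\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate gradient (CG) and conjugate residual (CR) methods date from the 1950s and were
designed for positive definite systems. In 2024, Lim, Liu and Roosta determined their behavior on
symmetric systems that may be indefinite and inconsistent. Barring an unlucky breakdown, CR
reaches a least-squares solution of an inconsistent system while CG does not, both methods yield
the pseudo-inverse solution after a correction, and CR has the same iterates as MINRES. We give a
short, self-contained proof of these results in their full generality. Instead of analyzing the
iteration at the grade of the right-hand side, we let each method run until its own stopping test
is met, and read the grade off its last direction. The argument needs no eigenvalues, no Lanczos
process, and no auxiliary consistent system. It also turns the failure of CG into a sharp lower
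bound on the residual of the normal equation.
\end{abstract}

\section{Introduction}

We are concerned with the system
\begin{equation}\label{eq:system}
  \A\x=\bb,
\end{equation}
in which the symmetric matrix $\A\in\mathbb{R}^{d\times d}$ may be singular or indefinite, and
$\bb$ need not lie in its range. The conjugate gradient (CG) method \cite{HS} and the conjugate
residual (CR) method \cite{Stiefel} were introduced for positive definite matrices, whereas the
minimum residual (MINRES) method \cite{PS} applies to all symmetric ones. Lim, Liu and Roosta
\cite{LLR} described the behavior of CG and CR on the general system \eqref{eq:system}. Their main
result consists of five theorems, and a sixth extends its negative part to all
orthogonal-residual methods. The proofs are supported by fifteen lemmas. They locate least-squares
solutions within the Krylov subspaces, expand vectors in several bases, count eigenvalues, and
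compare the runs of CR and MINRES on \eqref{eq:system} with runs on a consistent system.

Parts of this picture have a longer history. For semi-definite $\A$, Hestenes and Stiefel
\cite[Sections 7 and 10]{HS} already observed that CG may end with a non-zero direction in the
null space, and that a weighted mean of its iterates is then a least-squares solution. CR and its
generalizations were studied for singular systems by Hayami and Sugihara \cite{Hayami,HayS}, by
separating range and null-space components. That minimum residual iterates reach a least-squares
solution was shown by Brown and Walker \cite{BW} for range-symmetric matrices, and by Choi, Paige
and Saunders \cite[Theorem 3.2]{CPS} through the QR factorization of the Lanczos matrix. Forsgren
and Odland \cite[Theorems 3.1 and 4.1]{FO} decide consistency from the last step of an
unnormalized Lanczos process, and obtain the pseudo-inverse solution by a final projection. The
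same projection is applied to MINRES in \cite{LMR} and to GMRES in \cite{DFW}.

These works either restrict the matrix or concern other recurrences, and we know of no proof of
the full result besides that of \cite{LLR}. A derivation from the MINRES theory would still need
the orthogonality relations of CG and CR. Our point is that, once those relations are in hand, a
few lines suffice for each theorem.

\subsubsection*{Contributions}
We prove all six theorems of \cite{LLR}, under the same hypotheses and with the same numbers.
Three steps account for the simplification.
\begin{enumerate}[label=(\roman*)]
  \item In \cite{LLR}, one starts from the grade and proves, for each method separately, that the
  stopping test is met there. We argue in the opposite direction. At the stopping index the test
  holds by definition, and one short argument, common to both methods and to consistent and
  inconsistent systems, identifies that index (Lemma~\ref{lem:stop}).
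  \item We carry the injectivity of $\A$ on the search space through the usual induction. The
  equivalence of CR and MINRES then reduces to the Pythagorean theorem
  (Theorem~\ref{thm:minres}).
  \item We replace the coefficient computations for CG by two identities. One verifies the
  corrected method by telescoping (Theorem~\ref{thm:cg:pseudo}). The other gives both negative
  results, with a sharp quantitative bound (Theorems~\ref{thm:cg:fail} and~\ref{thm:or}).
\end{enumerate}
Table~\ref{tab:compare} compares the two sets of proofs.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|p{7.6cm}|p{5cm}|}
\hline
Theorem & Ingredients in \cite{LLR} (numbered as there) & Ingredients here\\
\hline
\ref{thm:cg:fail} & Contradiction from the recurrences & Identity \eqref{eq:obstruction}\\
\ref{thm:cg:pseudo} & Lemmas 1, 2, 12, 13, 15; coefficients of a least-squares solution
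  & Lemmas \ref{lem:stop}, \ref{lem:project}; identity \eqref{eq:telescope}\\
\ref{thm:cr:normal} & Lemma 3 (expansion in the residual basis) & Lemma \ref{lem:stop}\\
\ref{thm:cr:pseudo} & Lemmas 3, 4, 12; the consistent case; eigenvalue count
  & Lemmas \ref{lem:stop}, \ref{lem:project}\\
\ref{thm:minres} & Lemmas 3--6; projected normal equation; eigenvalue count
  & Lemma \ref{lem:stop}; Pythagorean theorem\\
\ref{thm:or} & Lemmas 13--15, 17; three cases for the Lanczos matrix
  & Identity \eqref{eq:obstruction}\\
\hline
\end{tabular}
\caption{What each proof uses, apart from the basic properties of the iteration (Lemmas 9--11 in
\cite{LLR}, and Property~\ref{prop:cd} here).}\label{tab:compare}
\end{table}

After fixing notation, we recall the two methods in Section~\ref{sec:review} and prove the main
results in Section~\ref{sec:main}. Appendix~\ref{app:induction} contains the induction behind the
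orthogonality relations, and Appendix~\ref{app:or} treats orthogonal-residual methods.

\subsubsection*{Notations and Definitions}
Arithmetic is exact, $\bb\neq\zero$, and all methods start from $\x_0=\zero$, as in \cite{LLR}.
We write $\lr{\cdot,\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and
$\A^\dagger$ for the Moore--Penrose inverse. By symmetry, $\Range(\A)$ and $\Null(\A)$ are
orthogonal complements. The component of $\bb$ in $\Null(\A)$ is
$\bb^\perp=\bb-\A\A^\dagger\bb$.

\begin{definition}[Normal and Pseudo-inverse Solutions]
A vector $\x$ is a normal (or least-squares) solution if its residual $\rr=\bb-\A\x$ satisfies
$\A\rr=\zero$. The pseudo-inverse solution $\A^\dagger\bb$ is the only normal solution in
$\Range(\A)$.
\end{definition}

\begin{definition}[Krylov Subspaces and Grade]
Let $\K_0=\{\zero\}$ and $\K_k=\Span\{\bb,\A\bb,\dots,\A^{k-1}\bb\}$ for $k\ge1$. The grade of
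$\bb$ is $g=\max_k\dim\K_k$.
\end{definition}

\section{Conjugate Direction Methods: Review}\label{sec:review}

Following \cite[Appendix A]{LLR}, we handle both methods with a parameter $s$, equal to $0$ for
CG and $1$ for CR. Put
\[
  \lr{\uu,\vv}_s=\lr{\uu,\A^s\vv},\qquad \rho_k=\lr{\rr_k,\rr_k}_s .
\]
This form is symmetric and satisfies $\lr{\A\uu,\vv}_s=\lr{\uu,\A\vv}_s$, but for $s=1$ it need
not be an inner product. Algorithm~\ref{alg:cd} states the methods with the stopping tests of
\cite[Algorithms 3 and 4]{LLR}. Its updates maintain $\rr_k=\bb-\A\x_k$. Throughout, $m$ denotes
the index at which it stops.

\begin{algorithm}[htbp]
\caption{CG ($s=0$) and CR ($s=1$)}\label{alg:cd}
\begin{algorithmic}[1]
\State $k=0$, \ $\x_0=\zero$, \ $\rr_0=\p_0=\bb$
\While{$\A\p_k\neq\zero$ (for CG), respectively $\A\rr_k\neq\zero$ (for CR),}
  \State $\alpha_k=\rho_k/\lr{\p_k,\A\p_k}_s$
  \State $\x_{k+1}=\x_k+\alpha_k\p_k$, \quad $\rr_{k+1}=\rr_k-\alpha_k\A\p_k$
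  \State $\beta_k=\rho_{k+1}/\rho_k$, \quad $\p_{k+1}=\rr_{k+1}+\beta_k\p_k$
  \State $k=k+1$
\EndWhile
\State $m=k$
\end{algorithmic}
\end{algorithm}

For an indefinite matrix, a denominator can vanish before the stopping test is met. This is the
unlucky breakdown excluded by \cite[Assumption 1]{LLR}, which we state explicitly.

\begin{assumption}[No Unlucky Breakdown]\label{ass}
Whenever the loop of Algorithm~\ref{alg:cd} is entered, the curvature is non-zero. Here the
curvature is $\lr{\p_k,\A\p_k}$ for CG and $\lr{\rr_k,\A\rr_k}$ for CR.
\end{assumption}

The assumption concerns only the method being run. It holds automatically for semi-definite $\A$,
since then $\lr{\vv,\A\vv}=0$ implies $\A\vv=\zero$.

\section{Inconsistent Systems}\label{sec:main}

We begin with the classical relations, which do not depend on consistency. They are proved by a
single induction in Appendix~\ref{app:induction}.

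\begin{property}\label{prop:cd}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:cd} is well defined and stops at some $m\le d$.
For $0\le k\le m$:
\begin{enumerate}[label=(\alph*)]
  \item $\x_k\in\K_k$, \ $\p_k-\rr_k\in\K_k$, and $\K_{k+1}=\K_k+\Span\{\p_k\}$;
  \item $\lr{\rr_k,\vv}_s=\lr{\A\p_k,\vv}_s=0$ for all $\vv\in\K_k$;
  \item $\dim\A\K_k=k$; hence $\dim\K_k=k$ and $\A$ is injective on $\K_k$.
\end{enumerate}
\end{property}

The last direction now reveals both the grade and whether the system is consistent.

\begin{lemma}[Termination]\label{lem:stop}
Under Assumption~\ref{ass}, both methods satisfy $\A\p_m=\zero$, and CR satisfies $\p_m=\rr_m$.
Moreover:
\begin{enumerate}[label=(\roman*)]
  \item if $\bb\notin\Range(\A)$, then $\p_m\neq\zero$ and $m=g-1$;
  \item if $\bb\in\Range(\A)$, then $\p_m=\rr_m=\zero$, $m=g$, and $\x_m=\A^\dagger\bb$.
\end{enumerate}
\end{lemma}

\begin{proof}
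CR stops with $\A\rr_m=\zero$, so $\rho_m=0$. Thus $m=0$ or $\beta_{m-1}=0$, and in either case
$\p_m=\rr_m$. CG stops with $\A\p_m=\zero$, and $\lr{\rr_m,\p_m}=\|\rr_m\|^2$ by
Property~\ref{prop:cd}(a,b). Hence, in both methods, $\A\p_m=\zero$, and $\p_m=\zero$ implies
$\rr_m=\zero$.

By Property~\ref{prop:cd}(a), $\A\K_{m+1}=\A\K_m\subseteq\K_{m+1}$, so $g=\dim\K_{m+1}$. By
Property~\ref{prop:cd}(c), the null vector $\p_m$ lies in $\K_m$ only if it is zero. Therefore
$g=m$ if $\p_m=\zero$, and $g=m+1$ otherwise.

If $\bb\notin\Range(\A)$, then $\rr_m\ne\zero$, so $\p_m\neq\zero$. If $\bb\in\Range(\A)$, then
$\K_{m+1}\subseteq\Range(\A)$, so $\p_m\in\Range(\A)\cap\Null(\A)=\{\zero\}$. In this case
$\rr_m=\zero$, and $\x_m$ is a solution in $\Range(\A)$.
\end{proof}

Both methods will pass from a normal solution to $\A^\dagger\bb$ by the projection of
\cite[Theorem 4.1]{FO} and \cite[Theorem 1]{LMR}. We include its proof.

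\begin{lemma}[Projection]\label{lem:project}
Let $\x\in\K_k$ be a normal solution whose residual is a non-zero multiple of $\p\neq\zero$. Then
\[
  \x-\frac{\lr{\p,\x}}{\|\p\|^2}\,\p=\A^\dagger\bb .
\]
\end{lemma}

\begin{proof}
We have $\x\in\Span\{\bb\}+\Range(\A)=\Span\{\p\}+\Range(\A)$, and the last sum is orthogonal
because $\A\p=\zero$. So the left-hand side lies in $\Range(\A)$. It has the same residual as
$\x$, and is therefore a normal solution.
\end{proof}

\subsection{Conjugate Gradient}

Let $\rr=\bb-\A\x$ be the residual of an arbitrary vector $\x$. Since
$\bb=\A\A^\dagger\bb+\bb^\perp$ and $\lr{\rr,\bb^\perp}=\lr{\bb,\bb^\perp}=\|\bb^\perp\|^2$, we
have
\begin{equation}\label{eq:obstruction}
  \lr{\rr,\bb}=\lr{\A\rr,\A^\dagger\bb}+\|\bb^\perp\|^2 .
\end{equation}
For an inconsistent system, orthogonality of the residual to the single vector $\bb$ thus already
rules out a normal solution.

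\begin{theorem}[CG Misses Every Normal Solution]\label{thm:cg:fail}
Suppose that $\bb$ lies in neither $\Range(\A)$ nor $\Null(\A)$, and that CG satisfies
Assumption~\ref{ass}. Then $\A\rr_k\neq\zero$ for $0\le k\le g-1$. In fact,
\[
  \|\A\rr_k\|\ge\frac{\|\bb^\perp\|^2}{\|\A^\dagger\bb\|},\qquad 1\le k\le g-1 .
\]
\end{theorem}

\begin{proof}
Here $m=g-1$ by Lemma~\ref{lem:stop}, and $\A\rr_0=\A\bb\neq\zero$. For $k\geq1$,
Property~\ref{prop:cd}(b) gives $\lr{\rr_k,\bb}=0$. Apply the Cauchy--Schwarz inequality in
\eqref{eq:obstruction}.
\end{proof}

\begin{remark}
The bound is attained. For $\A=\operatorname{diag}(1,0)$ and $\bb=(1,t)^\top$ with $t\neq0$, we
get $\rr_1=(-t^2,t)^\top$, and both sides equal $t^2$.
\end{remark}

Lim, Liu and Roosta repair CG by accumulating a second combination of its directions, as in
Algorithm~\ref{alg:cg}. To verify their method, we compute the residual of $\x^\star$ directly.

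\begin{algorithm}[htbp]
\caption{Corrected CG \cite[Algorithm 3]{LLR}}\label{alg:cg}
\begin{algorithmic}[1]
\State Run CG. Starting from $\x'_0=\zero$, also compute in each iteration
\Statex \qquad $\gamma_k=\|\p_k\|^2/\big(\|\rr_k\|^2\lr{\p_k,\A\p_k}\big)$, \quad
  $\x'_{k+1}=\x'_k+\gamma_k\p_k$
\State \textbf{if} $\p_m=\zero$ \textbf{then return} $\x^+=\x_m$
\State $\x^\star=\x_m-\big(\|\rr_m\|^4/\|\p_m\|^2\big)\,\x'_m$
\State \textbf{return} $\x^+=\x^\star-\big(\lr{\p_m,\x^\star}/\|\p_m\|^2\big)\,\p_m$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Pseudo-inverse Solution from CG]\label{thm:cg:pseudo}
If CG satisfies Assumption~\ref{ass}, then Algorithm~\ref{alg:cg} returns $\A^\dagger\bb$.
\end{theorem}

\begin{proof}
The consistent case is Lemma~\ref{lem:stop}(ii). Otherwise $\rho_k=\|\rr_k\|^2>0$ for all
$k\le m$, and we may put $\q_k=\p_k/\rho_k$ and $w_k=\|\q_k\|^2$. Then
\[
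  \q_{k+1}=\q_k+\frac{\rr_{k+1}}{\rho_{k+1}},\qquad
  w_{k+1}=w_k+\frac{1}{\rho_{k+1}},\qquad
  \gamma_k=w_k\alpha_k,
\]
where the second equality follows from the first because $\rr_{k+1}\perp\q_k$ by
Property~\ref{prop:cd}(a,b). Consequently,
\begin{equation}\label{eq:telescope}
  \q_{k+1}-w_{k+1}\rr_{k+1}=\q_k-w_k\rr_{k+1}=(\q_k-w_k\rr_k)+\gamma_k\A\p_k .
\end{equation}
So $\q_k-w_k\rr_k$ and $\A\x'_k$ obey the same recurrence. Both vanish at $k=0$, and hence they
are equal. By Lemma~\ref{lem:stop}, $w_m>0$ and $\A\q_m=\zero$. As $\x^\star=\x_m-\x'_m/w_m$, we
obtain
\[
  \bb-\A\x^\star=\rr_m+\frac{\q_m-w_m\rr_m}{w_m}=\frac{\q_m}{w_m}\in\Null(\A).
\]
Thus $\x^\star\in\K_m$ is a normal solution whose residual is a non-zero multiple of $\p_m$, and
Lemma~\ref{lem:project} applies.
\end{proof}

\begin{remark}
The scaling $\p_k/\rho_k$ goes back to Hestenes and Stiefel \cite{HS}. Indeed, summing
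$\x'_m=\sum_{k<m}w_k(\x_{k+1}-\x_k)$ by parts gives
\[
  \x^\star=\frac{\sum_{k=0}^m\x_k/\|\rr_k\|^2}{\sum_{k=0}^m1/\|\rr_k\|^2}.
\]
The corrected point of \cite{LLR} is therefore their weighted mean of the CG iterates, which also
appears in \cite[Theorem 4.1]{FO}.
\end{remark}

\subsection{Conjugate Residual}

\subsubsection{Convergence Behavior}

The stopping test of CR is the normal equation itself, so Lemma~\ref{lem:stop} leaves nothing to
compute.

\begin{theorem}[CR Reaches a Normal Solution]\label{thm:cr:normal}
Suppose that $\bb\notin\Range(\A)$ and that CR satisfies Assumption~\ref{ass}. Then CR generates
$\x_0,\dots,\x_{g-1}$, and $\A\rr_k=\zero$ if and only if $k=g-1$.
\end{theorem}

\begin{proof}
CR stops at the first index $m$ with $\A\rr_m=\zero$, and $m=g-1$ by Lemma~\ref{lem:stop}(i).
\end{proof}

Only the projection remains, and it is carried out in Algorithm~\ref{alg:cr}. Line 2 makes
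explicit that this step is skipped when $\p_m=\zero$, where the formula in \cite{LLR} reads $0/0$.

\begin{algorithm}[htbp]
\caption{Corrected CR \cite[Algorithm 4]{LLR}}\label{alg:cr}
\begin{algorithmic}[1]
\State Run CR.
\State \textbf{if} $\p_m=\zero$ \textbf{then return} $\x^+=\x_m$
\State \textbf{return} $\x^+=\x_m-\big(\lr{\p_m,\x_m}/\|\p_m\|^2\big)\,\p_m$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Pseudo-inverse Solution from CR]\label{thm:cr:pseudo}
If CR satisfies Assumption~\ref{ass}, then Algorithm~\ref{alg:cr} returns $\A^\dagger\bb$.
\end{theorem}

\begin{proof}
The consistent case is Lemma~\ref{lem:stop}(ii). Otherwise, by the same lemma, $\x_m\in\K_m$ is a
normal solution with residual $\p_m\neq\zero$, and Lemma~\ref{lem:project} applies.
\end{proof}

\subsubsection{Equivalence to MINRES}

By definition, the $k$th iterate of MINRES is a solution of
\begin{equation}\label{eq:minres}
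  \min_{\x\in\K_k}\|\bb-\A\x\|^2 .
\end{equation}
As in \cite{LLR}, the sequence of iterates runs up to $k=g$ for a consistent system, and up to
$k=g-1$ for an inconsistent one. (In the latter case, step $g$ of MINRES leaves the iterate
unchanged \cite[Remark 3.2]{CPS}.)

\begin{theorem}[CR Coincides with MINRES]\label{thm:minres}
If CR satisfies Assumption~\ref{ass}, then its iterate $\x_k$ is the unique solution of
\eqref{eq:minres} for $0\le k\le m$. Hence CR and MINRES have identical sequences of iterates.
\end{theorem}

\begin{proof}
We have $\x_k\in\K_k$. For any non-zero $\vv\in\K_k$, Property~\ref{prop:cd}(b,c) gives
$\lr{\rr_k,\A\vv}=0$ and $\A\vv\neq\zero$, so
\[
  \|\bb-\A(\x_k+\vv)\|^2=\|\rr_k\|^2+\|\A\vv\|^2>\|\rr_k\|^2 .
\]
By Lemma~\ref{lem:stop}, the indices $0\le k\le m$ are exactly those of the MINRES sequence.
\end{proof}

\section{Conclusion}

We derived the theorems of Lim, Liu and Roosta from one induction and two short lemmas.
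Inconsistency required no separate theory. The matrix is injective on every subspace in which the
methods search, and the first non-zero null vector to enter the Krylov subspaces is the final
direction, along which no step is taken. That direction certifies inconsistency, fixes the grade,
and supplies the projection that yields $\A^\dagger\bb$. Our analysis is confined to exact
arithmetic and does not address the finite-precision experiments of \cite{LLR}.

\appendix

\section{A Unified Induction}\label{app:induction}

The following is the standard argument for CG \cite{HS,NW}, written with subspaces instead of
pairs of indices and without using definiteness. We call $\uu$ and $\vv$ $s$-orthogonal if
$\lr{\uu,\vv}_s=0$.

\begin{proof}[Proof of Property~\ref{prop:cd}]
Statements (a)--(c) are trivial for $k=0$. Suppose that they hold at $k$ and that the loop is
entered. Since $\p_k-\rr_k\in\K_k$, (b) gives
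\begin{equation}\label{eq:swap}
  \lr{\rr_k,\p_k}_s=\rho_k,\qquad \lr{\rr_k,\A\p_k}_s=\lr{\p_k,\A\p_k}_s .
\end{equation}
By the first equality for CR and the second for CG, the curvature equals $\lr{\rr_k,\A\p_k}$. It
is non-zero, so $\rr_k\neq\zero$ and $\A\p_k\neq\zero$. Of the two numbers $\rho_k$ and
$\lr{\p_k,\A\p_k}_s$, one is the curvature, and the other is $\|\rr_k\|^2$ (for CG) or
$\|\A\p_k\|^2$ (for CR). Hence the step is well defined and $\alpha_k\neq0$. We now verify
(a)--(c) at $k+1$, noting that $\rr_k,\p_k\in\K_{k+1}$.

(a) The vectors $\x_{k+1}$, $\p_{k+1}-\rr_{k+1}=\beta_k\p_k$ and
$\p_{k+1}+\alpha_k\A\p_k=\rr_k+\beta_k\p_k$ lie in $\K_{k+1}$. As $\alpha_k\neq0$,
\[
  \K_{k+2}=\K_{k+1}+\A\K_{k+1}=\K_{k+1}+\Span\{\A\p_k\}=\K_{k+1}+\Span\{\p_{k+1}\}.
\]

(b) The vector $\rr_{k+1}=\rr_k-\alpha_k\A\p_k$ is $s$-orthogonal to $\K_k$ by induction, and to
$\p_k$ by \eqref{eq:swap} and the choice of $\alpha_k$. It is thus $s$-orthogonal to $\K_{k+1}$.
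So is $\A\p_{k+1}$, because for $\vv\in\K_k$,
\begin{align*}
  \lr{\A\p_{k+1},\vv}_s&=\lr{\rr_{k+1},\A\vv}_s+\beta_k\lr{\A\p_k,\vv}_s=0,\\
  \alpha_k\lr{\A\p_{k+1},\p_k}_s&=\lr{\rr_{k+1}+\beta_k\p_k,\ \rr_k-\rr_{k+1}}_s
    =\beta_k\rho_k-\rho_{k+1}=0 .
\end{align*}

(c) The vector $\p_k$ is $s$-orthogonal to $\A\K_k$ but not to $\A\p_k$. Hence
$\A\p_k\notin\A\K_k$, and $\dim\A\K_{k+1}=k+1$.

Finally, (c) forces $k\le d$, so the algorithm stops.
\end{proof}

\section{Orthogonal-Residual Methods}\label{app:or}

An orthogonal-residual method is any method whose iterates satisfy $\x_k\in\K_k$ and
$\rr_k\perp\K_k$ for $k\ge1$. The starting point $\x_0=\zero$ is not counted, since it is
trivially a normal solution when $\A\bb=\zero$. Assumption~\ref{ass} is not needed here.

\begin{theorem}\label{thm:or}
Let $\bb\notin\Range(\A)$. Every orthogonal-residual iterate satisfies
\[
  \|\A\rr_k\|\,\|\A^\dagger\bb\|\ge\|\bb^\perp\|^2>0 .
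\]
In particular, no orthogonal-residual method reaches or converges to a normal solution.
\end{theorem}

\begin{proof}
Since $\bb\in\K_k$, the left-hand side of \eqref{eq:obstruction} vanishes for $\rr=\rr_k$. The
Cauchy--Schwarz inequality gives the bound, which does not depend on $k$.
\end{proof}

\end{document}
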